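# Exact Error Floor and Convergence Threshold of Federated Learning with Fixed Gradient Masks

Claude

*Autonomous unpublished manuscript*

**Abstract:** A client in wireless federated learning (FL) can save bandwidth and limit leakage by never uploading some coordinates of its gradient. We determine the cost of doing so when the global loss $F$ is smooth and $\mu$-strongly convex and every squared sample gradient norm is at most $\delta_1+\delta_2\|\nabla F\|^2$. The cost depends on one number $\theta$, the value of a concave program built from the masks. For $\delta_1>0$, masked gradient descent has a finite worst-case limiting error exactly when $\theta^2\delta_2<1$, and that error equals $\theta^2\delta_1/(2\mu(1-\theta^2\delta_2))$. If $\delta_2\ge16$, the threshold and the error are exactly optimal among all server algorithms, for every mask and with unlimited communication. If $\delta_2>1$, they are asymptotically optimal for masks made of wide blocks and subexponentially many rounds. For convex local losses we locate the threshold on $\sqrt{\delta_2}$ within a factor of five. Finally, minimizing $\theta$ is NP-hard, but an efficient joint choice of masks and resource blocks comes within an additive $N^{-1/2}$ of the optimum for $N$ clients with equal amounts of data.

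**Keywords:** federated learning (FL); gradient compression; minimax lower bound; resource block (RB) allocation

## 1 Introduction

In FL, clients train a common model by sending gradients in place of data. Gradients are expensive to transmit, and they can reveal the samples that produced them [1]. DING et al. [2] address both problems with a binary mask at each client, which selects the coordinates to be uploaded. Their main theorem bounds the training loss in terms of the average number $\bar n$ of coordinates that a client hides.

That theorem gives convergence when $4\bar n\delta_2<1$. Since $\delta_2\ge1$, it gives nothing once every client hides even one coordinate. It also cannot distinguish masks that hide the same coordinates from masks that hide different ones. We show that this distinction can decide whether training succeeds.

Three lines of earlier work bear on the problem.

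1) Incomplete uploads: The analysis in Ref. [2] adapts the treatment of packet loss by CHEN et al. [3]. ZHOU et al. [4] bound the stationarity error of reduced local models through the least number of clients covering a parameter. DABAJA and EL-AZOUZI [5] analyze fixed masks under an additional assumption that the masked gradients stay aligned with a descent direction. To our knowledge, no matching lower bound for a prescribed mask has been given.

2) Inexact gradients: AJALLOEIAN and STICH [6] analyze descent with absolute and relative bias, and GAUCHER et al. [7] apply such results to robust distributed learning. This argument, combined with Jensen's inequality, already replaces $4\bar n$ by $q$, the largest fraction of data missing from one coordinate. This is the best bound we know how to obtain from earlier work. Sharp rates for unstructured relative errors were derived by USCHMAJEW and VANDEREYCKEN [8] from a theorem of TAYLOR et al. [9]. We use their change of metric.

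3) Lower bounds: ALLOUAH et al. [10] determine the breakdown point under Byzantine clients, and the error up to constants, using two indistinguishable quadratic instances. We use the same two-instance principle. Our clients hide different coordinates, so their Hessians must be adapted to the masks while averaging to a prescribed matrix.

This paper contributes the following, under the assumptions of Ref. [2].

- We replace $4\bar n$ by a constant $\theta^2\in[q^2,q]$. For every mask, it gives the exact worst-case limiting error of the algorithm of Ref. [2] and, when $\delta_1>0$, its exact threshold. Our finite-time bound is exact for one round, and for all rounds when $\delta_1=0$ or the mask is regular (Theorem 1).
- We prove that no server improves this error or threshold when $\delta_2\ge16$. For $\delta_2>1$ we prove an asymptotic version for wide blocks (Theorem 2).
- For convex local losses we identify a second mask constant, which involves the condition number and determines the threshold up to a constant factor (Theorem 3).
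- We give a joint design of masks and RBs with an additive guarantee (Theorem 4).

Section 2 sets up the model, and Section 3 proves the upper and lower bounds. Section 4 treats the design problem, Section 5 works through an example, and Section 6 concludes.

## 2 System Model and Problem Formulation

### 2.1 Federated Learning Model

Client $i\in\{1,\dots,N\}$ holds $K_i\ge1$ samples with differentiable losses $f_{ik}:\mathbb R^M\to\mathbb R$. Put

$$p_i=\frac{K_i}{\sum_lK_l},\qquad F_i=\frac1{K_i}\sum_kf_{ik},\qquad F=\sum_ip_iF_i .$$

We write $w^*$ for the minimizer of $F$ and $\Delta_j=F(w^j)-F(w^*)$ for the gap in round $j$. Norms are Euclidean or spectral.

### 2.2 Compression Model

Client $i$ has a fixed mask $u_i\in\{0,1\}^M$ and uploads $u_i\odot\nabla F_i(w)$, the entrywise product. Its hidden set is $H_i=\{m:u_{i,m}=0\}$, and $P_i$ is the coordinate projection onto $H_i$. We assume that some $H_i$ is nonempty. Define

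$$q_m=\sum_{i:\,m\in H_i}p_i,\qquad q=\max_mq_m,\qquad \bar n=\sum_ip_i|H_i|=\sum_mq_m .$$

The mask is *regular* if $q_m=q$ for all $m$ and $|H_i|=qM$ for all $i$.

Theorem 1 of Ref. [2] concerns the following update, with $L$ the smoothness constant of $F$:

$$w^{j+1}=w^j-\frac1L(g-o),\qquad g=\nabla F(w^j),\qquad o=\sum_ip_iP_i\nabla F_i(w^j). \tag{1}$$

As in that theorem, local gradients are computed in full and no noise is added.

### 2.3 Problem Formulation

We seek the worst-case behavior of Eq. (1), and we ask whether another server could do better. A *server* is any possibly randomized rule that is given the entire functions $w\mapsto u_i\odot\nabla F_i(w)$ and returns a point $\hat w$. This includes all interactive methods that use the masked gradients, for any number of rounds. The minimax error is

$$\mathcal M(u)=\inf_{\text{servers}}\ \sup_{\text{instances}}\ \mathbb E\,[F(\hat w)-F(w^*)],$$

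where the instances satisfy the assumptions below. A *$t$-round server* sees the masked gradients only at $t$ adaptively chosen points.

## 3 Analysis of FL Convergence Rate

We keep the assumptions of Ref. [2], required at every $w\in\mathbb R^M$. An instance satisfying them is *admissible*.

- A1: $\nabla F$ is $L$-Lipschitz.
- A2: $F$ is $\mu$-strongly convex.
- A3: $F$ is twice continuously differentiable.
- A4: $\|\nabla f_{ik}(w)\|^2\le\delta_1+\delta_2\|\nabla F(w)\|^2$ for all $i,k$, where $\delta_1,\delta_2\ge0$.

Set $\kappa=L/\mu$, $D=\sqrt{\delta_2}$ and $R(r)=\sqrt{\delta_1+\delta_2r^2}$. By A4, both $\|\nabla F_i\|$ and $\|\nabla F\|$ are at most $R(\|\nabla F\|)$. Since $\nabla F$ is unbounded, this forces $\delta_2\ge1$, which we assume throughout.

In every construction below, all samples of client $i$ have the same loss $F_i$. We also take $\mu=1$ in constructions. The general case follows on replacing $F_i(w)$ by $F_i(\mu w)/\mu$, which preserves A4 and divides gaps by $\mu$.

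### 3.1 Worst-Case Convergence

Let $\pi$ range over probability vectors on the $M$ coordinates. For $\gamma\ge0$, define

$$\theta_\gamma=\max_\pi\sum_ip_i\sqrt{\gamma^2+(1+2\gamma)\pi(H_i)},\qquad \theta=\theta_0=\max_\pi\sum_ip_i\sqrt{\pi(H_i)}. \tag{2}$$

These are concave programs. Point masses give $\theta_\gamma\ge\gamma+q$, and Jensen's inequality gives $\theta^2\le q$. Hence $q^2\le\theta^2\le q$. The lower end is attained when each client hides everything or nothing. The upper end is attained by regular masks, for which the uniform $\pi$ is optimal for every $\gamma$, again by Jensen's inequality.

Define

$$E(r)=\inf_{\gamma\ge0}\{\theta_\gamma R(r)-\gamma r\},\qquad \phi(r)=\Big(1-\frac1\kappa\Big)r+\frac{E(r)}\kappa .$$

When $\theta^2\delta_2<1$, put

$$A=1-\frac{1-\theta^2\delta_2}{\kappa},\qquad r_*^2=\frac{\theta^2\delta_1}{1-\theta^2\delta_2},\qquad \Delta_*=\frac{r_*^2}{2\mu}.$$

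**Theorem 1:** Run Eq. (1) under A1–A4.

(a) If $\theta^2\delta_2<1$, then

$$\Delta_t\le A^t\Delta_0+(1-A^t)\Delta_* . \tag{3}$$

(b) Let $\theta^2\delta_2<1$, $r_0\ge r_*$ and $r_{j+1}=\phi(r_j)$. Let $W_t$ be the supremum of $\Delta_t$ over admissible instances and starting points with $\Delta_0\le r_0^2/(2\mu)$. Then

$$\Delta_*\le W_t\le\frac{r_t^2}{2\mu}\le A^t\frac{r_0^2}{2\mu}+(1-A^t)\Delta_* . \tag{4}$$

In particular, $W_t\to\Delta_*$. Moreover, $W_t=r_t^2/(2\mu)$ if $t=1$, if $\delta_1=0$, or if the mask is regular.

(c) If $\theta^2\delta_2\ge1$ and $\delta_1>0$, there are admissible instances on which Eq. (1) has fixed points with arbitrarily large gap.

The bound of Ref. [2] is Eq. (3) with $4\bar n$ in place of $\theta^2$. For regular masks, $4\bar n=4M\theta^2$.

The proof uses four lemmas. The first bounds the hidden part of the gradient jointly with the gradient itself.

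**Lemma 1:** If $\|g_i\|\le R$ for all $i$, $g=\sum_ip_ig_i$ and $o=\sum_ip_iP_ig_i$, then $\|o\|+\gamma\|g\|\le\theta_\gamma R$ for every $\gamma\ge0$.

*Proof.* Choose unit vectors $a,b$ with $\langle a,o\rangle=\|o\|$ and $\langle b,g\rangle=\|g\|$. Then

$$\|o\|+\gamma\|g\|=\sum_ip_i\langle g_i,P_ia+\gamma b\rangle\le R\sum_ip_i\|P_ia+\gamma b\|.$$

Since $2\langle P_ia,b\rangle\le\|P_ia\|^2+\|P_ib\|^2$, we have

$$\|P_ia+\gamma b\|^2\le\gamma^2+(1+2\gamma)\pi(H_i),\qquad \pi_m=\frac{(1+\gamma)a_m^2+\gamma b_m^2}{1+2\gamma}.$$

This $\pi$ is a probability vector, so Eq. (2) applies. ∎

To a probability vector $\pi$ we attach

$$x=(\sqrt{\pi_m})_m,\qquad s_i=\|P_ix\|,\qquad y_i=P_ix/s_i,$$

with $y_i=0$ if $s_i=0$. Thus $\|x\|=1$, $\langle x,y_i\rangle=s_i$, and $y_i$ is supported on $H_i$.

**Lemma 2:** Let $\varphi$ be $C^1$ on $[0,1]$, or let $\varphi(z)=2\sqrt z$. Let $\pi$ maximize $\sum_ip_i\varphi(\pi(H_i))$. Put $k_i=\varphi'(s_i^2)$ if $H_i\ne\emptyset$, and $k_i=0$ otherwise. Then each $k_i$ is finite, and with $\ell=\sum_ip_ik_is_i^2$,

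$$\sum_ip_ik_iP_i\preceq\ell I,\qquad \sum_ip_ik_iP_ix=\ell x .$$

*Proof.* For $\varphi(z)=2\sqrt z$, suppose $H_i\neq\emptyset$ and $s_i=0$. Moving mass $\varepsilon$ into $H_i$ gains order $\sqrt\varepsilon$ and loses $O(\varepsilon)$, which contradicts maximality. So the $k_i$ are finite.

The derivative toward the point mass at $m$ is $\sum_{i:m\in H_i}p_ik_i-\ell$, and it is nonpositive. The $\pi$-average of these derivatives is zero, so they vanish wherever $x_m>0$. ∎

For the maximizer defining $\theta$, Lemma 2 shows that $s_i>0$ whenever $H_i\ne\emptyset$, and that

$$\sum_ip_is_i=\theta,\qquad \sum_ip_iy_i=\theta x,\qquad \sum_{i:\,m\in H_i}\frac{p_i}{s_i}\le\theta\quad\text{for all }m. \tag{5}$$

Let $\psi(\beta)=\inf_{\gamma\ge0}(\theta_\gamma-\gamma\beta)$ on $[0,1]$, so that $E(r)=R(r)\psi(r/R(r))$ for $r>0$. We have $q\le\psi\le\theta$. The function $\psi$ is concave and upper semicontinuous on an interval, so it is continuous.

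**Lemma 3:** For every $\beta\in[\theta,1]$ there are a unit vector $x$ and vectors $g_i$ with

$$\|g_i\|\le1,\qquad \sum_ip_ig_i=\beta x,\qquad \sum_ip_iP_ig_i=\psi(\beta)x .$$

Also $\psi(\theta)=\theta$. For a regular mask, one $x$ serves for all $\beta$.

*Proof.* Let $p_0$ be the total weight of the clients with $H_i=\emptyset$. For $\theta\le\beta\le\theta+p_0$, use Eq. (5). Take $g_i=y_i$ if $H_i\neq\emptyset$, and $g_i=(\beta-\theta)x/p_0$ otherwise. Then $g=\beta x$ and $o=\theta x$. Lemma 1 gives $\psi(\beta)\ge\theta$, so $\psi(\beta)=\theta$.

For $\gamma>0$, take a maximizer for $\theta_\gamma$ and set

$$\nu_i=\sqrt{\gamma^2+(1+2\gamma)s_i^2},\qquad g_i=(P_i+\gamma I)x/\nu_i .$$

These are unit vectors. By Lemma 2, $\sum_ip_iP_ix/\nu_i$ is a nonnegative multiple of $x$. Hence $g=\beta_\gamma x$ and $o=e_\gamma x$, where

$$\beta_\gamma=\sum_ip_i\frac{s_i^2+\gamma}{\nu_i},\qquad e_\gamma+\gamma\beta_\gamma=\sum_ip_i\nu_i=\theta_\gamma .$$

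The last identity gives $e_\gamma\ge\psi(\beta_\gamma)$, and Lemma 1 gives the reverse inequality.

By strict concavity, the optimal numbers $s_i$ are unique for each $\gamma\ge0$. By compactness they are then continuous in $\gamma$. So $\beta_\gamma$ is continuous, with limits $\theta+p_0$ at $0$ and $1$ at $\infty$. This covers all $\beta<1$, and $\beta=1$ follows by compactness and the continuity of $\psi$. For a regular mask, use the uniform $\pi$ throughout. ∎

For $0<\varepsilon<1$, fix a smooth cutoff $\chi:[0,\infty)\to[0,1]$ such that

$$\chi=1\text{ on }[0,z_0],\qquad \chi=0\text{ on }[\varepsilon,\infty),\qquad |z\chi'(z)|\le\varepsilon, \tag{6}$$

where $z_0=\varepsilon e^{-2/\varepsilon}$. One can take a smooth step of width $2$ and slope at most $1$ in the variable $\varepsilon\log(z/\varepsilon)$.

**Lemma 4:** Let $w^1,\dots,w^J$ be distinct points. Suppose $\sum_ip_ig_i^j=w^j$ and $\|g_i^j\|<R(\|w^j\|)$ for all $i,j$. Then some admissible instance has $F(w)=\frac12\|w\|^2$ and $\nabla F_i(w^j)=g_i^j$.

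*Proof.* Set

$$F_i(w)=F(w)+\sum_j\chi(\|w-w^j\|)\,\langle g_i^j-w^j,\,w-w^j\rangle .$$

The added terms average to zero. For small $\varepsilon$, the balls of radius $\varepsilon$ around the $w^j$ are disjoint. Outside them, $\nabla F_i=\nabla F$ and A4 holds.

In the $j$th ball, Eq. (6) places $\nabla F_i$ within $O(\varepsilon)$ of the segment from $w^j$ to $g_i^j$. Both endpoints have norm strictly below $R(\|w^j\|)$. So A4 holds there when $\varepsilon$ is small enough. ∎

*Proof of Theorem 1.*

**Part (a).** We follow the usual argument for biased gradients [3, 6]. Smoothness gives

$$\Delta_{j+1}\le\Delta_j-\frac{\|g\|^2-\|o\|^2}{2L}. \tag{7}$$

Lemma 1 gives $\|o\|^2\le\theta^2(\delta_1+\delta_2\|g\|^2)$, and strong convexity gives $\|g\|^2\ge2\mu\Delta_j$. Thus $\Delta_{j+1}\le A\Delta_j+(1-A)\Delta_*$, which yields Eq. (3).

**Upper bounds in part (b).** We first show that $E$ is nondecreasing on $[r_*,\infty)$. Let $r_*\le r<r'$. The case $r=0$ is immediate, since then $\delta_1=0$ and $E(0)=0$.

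For $r>0$ we have $r/R(r)\in[\theta,1]$. Take the vectors of Lemma 3 for this ratio and scale them by $R(r)$. Append a coordinate that nobody hides, with value $\sqrt{r'^2-r^2}$ at every client. This leaves each $\theta_\gamma$ unchanged. The new vectors have norms at most $R(r')$, because $\delta_2\ge1$. Their mean has norm $r'$, and $\|o\|=E(r)$. Lemma 1 now gives $E(r)\le E(r')$.

Hence $\phi$ is nondecreasing on $[r_*,\infty)$. Also $\phi(r_*)=r_*$ by Lemma 3, so $r_j\ge r_*$ for all $j$.

We next use Theorem 3.3 of Ref. [9]. For a $\mu'$-strongly convex, $L'$-smooth function and $0\le\eta<2/L'$, a gradient step of size $\eta$ multiplies the gap by at most $\max\{(1-\eta\mu')^2,(1-\eta L')^2\}$.

Suppose $\epsilon=\|o\|/\|g\|<1$. As in Ref. [8], write $o=\epsilon Jg$ with $J$ symmetric and orthogonal, and put $T=I-\epsilon J$. Then Eq. (1) is a gradient step of size $1/L$ for $z\mapsto F(T^{1/2}z)$. This function is $(1-\epsilon)\mu$-strongly convex and $(1+\epsilon)L$-smooth. Since $\epsilon\le1-(1-\epsilon)/\kappa$, we obtain

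$$\Delta_{j+1}\le\Big(1-\frac{1-\epsilon}\kappa\Big)^2\Delta_j . \tag{8}$$

Now assume inductively that $\rho=\sqrt{2\mu\Delta_j}\le r_j$. If $\rho\le r_*$, part (a) gives $\Delta_{j+1}\le\Delta_*\le r_{j+1}^2/(2\mu)$. Otherwise $\|g\|\ge\rho>r_*$. The ratio $E(r)/r$ is nonincreasing because $R(r)/r$ is. Lemma 1 therefore gives

$$\epsilon\le\frac{E(\|g\|)}{\|g\|}\le\frac{E(\rho)}\rho\le\frac{\theta R(\rho)}\rho<1 .$$

By Eq. (8), $\sqrt{2\mu\Delta_{j+1}}\le\phi(\rho)\le r_{j+1}$. This proves $W_t\le r_t^2/(2\mu)$.

Finally, $E\le\theta R$ and convexity of the square give $\phi(r)^2\le Ar^2+(1-A)r_*^2$. This proves the last inequality in Eq. (4).

**The floor, and part (c).** Take any $r>0$ with $r<\theta R(r)$. By Eq. (5) and Lemma 4, we can prescribe $\nabla F_i(rx)=(r/\theta)y_i$. All uploads then vanish at $rx$, so it is a fixed point with gap $r^2/2$.

If $\theta^2\delta_2<1$, every $r\in(0,r_*)$ qualifies, so $W_t\ge\Delta_*$. Under the hypotheses of (c), every $r>0$ qualifies.

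**Equality in part (b).** We may assume $r_0>0$. For $0<\tau<1$, let $R^\tau$ and $r_j^\tau$ be defined with the parameters $(\tau\delta_1,\,1+\tau(\delta_2-1))$ and the same $r_0$. The $r_j^\tau$ are positive, and $r_j^\tau\to r_j$ as $\tau\to1$ by continuity of $\psi$.

Apply Lemma 3 with $\beta=r_j^\tau/R^\tau(r_j^\tau)\in[\theta,1]$ for each $j<t$. In each of the three stated cases, one $x$ serves for all $j$; when $\delta_1=0$, this is because $\beta$ does not depend on $j$. At $w^j=r_j^\tau x$, prescribe the gradients $R^\tau(r_j^\tau)g_i$, making the same choice at repeated points.

Unless $(\delta_1,\delta_2)=(0,1)$, we have $R^\tau(r)<R(r)$ for $r>0$, and Lemma 4 realizes these gradients. In the excluded case, $\beta=1$ forces $g_i=x$, so $F_i=F$ realizes them. Eq. (1) maps $r_j^\tau x$ to $r_{j+1}^\tau x$. Letting $\tau\to1$ gives $W_t\ge r_t^2/(2\mu)$. ∎

**Remark 1:** Ref. [2] also proposes adding independent $\mathcal N(0,\sigma^2I)$ noise to each upload. Taking expectations in Eq. (7) shows that Eq. (3) then holds for $\mathbb E\Delta_t$, with $\theta^2\delta_1$ replaced by $\theta^2\delta_1+M\sigma^2\sum_ip_i^2$.

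**Remark 2:** Eq. (20) of Ref. [2] passes to a different rule, which divides coordinate $m$ of the aggregate by $1-q_m$. For that rule and $q<1$, the Cauchy–Schwarz inequality in each coordinate bounds the squared error by $\frac q{1-q}(\delta_1+(\delta_2-1)\|g\|^2)$. Eq. (7) then gives a dimension-free bound whenever $q\delta_2<1$. The lower bounds below cover both rules.

### 3.2 Limits for Arbitrary Servers

A server might try to recover hidden coordinates from the way the visible ones vary, since mixed partial derivatives are symmetric. The next theorem shows that this does not help in the worst case. Let $u^{(d)}$ be the mask obtained by replacing each coordinate with $d$ copies. It has the same $\theta$ as $u$.

**Theorem 2:** Assume A1–A4.

(a) If $\delta_2\ge16$, then for every mask and all $L\ge\mu$,

$$\mathcal M(u)=\begin{cases}\dfrac{\theta^2\delta_1}{2\mu(1-\theta^2\delta_2)},&\theta^2\delta_2<1,\\[2mm] \infty,&\theta^2\delta_2\ge1.\end{cases}$$

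(b) Let $\delta_2>1$, $0<\varepsilon<1$ and $0<r<\theta R(r)$. There is $c>0$, independent of $d$ and $t$, with the following property. For every $t$-round server for $u^{(d)}$, some admissible instance makes its gap at least $(1-\varepsilon^2)r^2/(2\mu)$ with probability at least $1-2M(t+1)e^{-cd}$.

In (b), $r$ can approach $r_*$ if $\theta^2\delta_2<1$ and $\delta_1>0$. It can be arbitrarily large if $\theta^2\delta_2\ge1$ and $\delta_1>0$.

The main step is to find symmetric matrices that exchange $x$ with each $y_i$ and whose average is a multiple of the identity. In this subsection, $x,s_i,y_i$ are those of Eq. (5).

**Lemma 5:** If $\theta^2\le1/8$, there are symmetric matrices $B_i$ with

$$\sum_ip_iB_i=\theta I,\qquad B_ix=y_i,\qquad \|B_i\|\le\max\{1,4\theta\},$$

and with $B_iy_i=x$ whenever $H_i\ne\emptyset$.

*Proof.* For $m<n$, put $\xi_{mn}=x_ne_m-x_me_n$, where $e_m$ is the $m$th basis vector. Then $\xi_{mn}\perp x$, and Lagrange's identity gives

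$$\sum_{m<n}\xi_{mn}\xi_{mn}^{\mathsf T}=I-xx^{\mathsf T}. \tag{9}$$

Let $\mathcal I_{mn}$ be the set of clients that hide exactly one of $m$ and $n$. If $i\notin\mathcal I_{mn}$, then $\xi_{mn}\perp y_i$. Put $\sigma_{mn}=\sum_{i\in\mathcal I_{mn}}p_i$. By the Cauchy–Schwarz inequality and Eq. (5),

$$\sigma_{mn}^2\le\Big(\sum_{i\in\mathcal I_{mn}}p_is_i\Big)\Big(\sum_{i\in\mathcal I_{mn}}\frac{p_i}{s_i}\Big)\le2\theta^2\le\frac14 .$$

Define

$$\omega_{i,mn}=\begin{cases}-s_i,&i\in\mathcal I_{mn},\\[1mm] \dfrac{\theta+\sum_{l\in\mathcal I_{mn}}p_ls_l}{1-\sigma_{mn}},&i\notin\mathcal I_{mn},\end{cases}\qquad Z_i=\sum_{m<n}\omega_{i,mn}\,\xi_{mn}\xi_{mn}^{\mathsf T}.$$

We have $\sum_ip_i\omega_{i,mn}=\theta$ and $|\omega_{i,mn}|\le\max\{1,4\theta\}$. Only pairs with $i\in\mathcal I_{mn}$ contribute to $Z_iy_i$. Eq. (9) therefore gives

$$\sum_ip_iZ_i=\theta(I-xx^{\mathsf T}),\qquad Z_ix=0,\qquad Z_iy_i=-s_i(y_i-s_ix),\qquad \|Z_i\|\le\max\{1,4\theta\}.$$

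Set

$$B_i=xy_i^{\mathsf T}+y_ix^{\mathsf T}-s_ixx^{\mathsf T}+Z_i .$$

The stated identities follow by substitution and Eq. (5). If $H_i=\emptyset$, then $B_i=Z_i$. Otherwise $B_i$ is a symmetric involution on $\operatorname{span}\{x,y_i\}$, so it has norm $1$ there. On the orthogonal complement it agrees with $Z_i$. This proves the norm bound. ∎

*Proof of Theorem 2(a).*

**Upper bound.** Let $\lambda=D\theta<1$. At $w^0$, Lemma 1 gives $(1-\lambda)\|g\|\le\|g-o\|+\theta\sqrt{\delta_1}$. The server observes $g-o$, and $\Delta_0\le\|g\|^2/(2\mu)$, so it can bound $\Delta_0$. It then runs Eq. (1) until Eq. (3) is within any chosen tolerance of $\Delta_*$.

**Lower bound for $\lambda<1$.** Since $D\ge4$, we have $q\le\theta<1/4$. Lemma 5 thus applies with $\|B_i\|\le1$. Put

$$C_i=(I-P_i)\operatorname{diag}\Big(\frac1{1-q_m}\Big),\qquad S_i=D\lambda B_i+(1-\lambda^2)C_i .$$

Then $\sum_ip_iC_i=I$, $C_iy_i=0$ and $\|C_i\|\le4/3$. So the $S_i$ are symmetric, $\sum_ip_iS_i=I$, and $S_iy_i=D\lambda x$ when $H_i\ne\emptyset$.

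Since $(1+\lambda)\|C_i\|\le8/3\le D$, we have $\|S_iw\|\le D(\lambda\|B_iw\|+(1-\lambda)\|w\|)$. Hence

$$\|S_iw\|^2\le D^2\big(\lambda\|B_iw\|^2+(1-\lambda)\|w\|^2\big)\le D^2\|w\|^2 . \tag{10}$$

Let $R_0=\sqrt{\delta_1/(1-\lambda^2)}$, so that $r_*=\theta R_0$. Consider the two instances

$$F_i^\pm(w)=\tfrac12w^{\mathsf T}S_iw\pm R_0\langle y_i,w\rangle,\qquad \nabla F^\pm(w)=w\pm r_*x .$$

They satisfy A1–A3. The right side of A4 equals

$$R_0^2+D^2\|w\|^2\pm2D\lambda R_0\langle x,w\rangle . \tag{11}$$

If $H_i\neq\emptyset$, then

$$\|\nabla F_i^\pm(w)\|^2=R_0^2+\|S_iw\|^2\pm2D\lambda R_0\langle x,w\rangle,$$

and Eq. (10) proves A4.

If $H_i=\emptyset$, then $B_ix=0$, so $\|B_iw\|^2\le\|w\|^2-\langle x,w\rangle^2$. Eq. (10) gives

$$\|\nabla F_i^\pm(w)\|^2\le D^2\big(\|w\|^2-\lambda^2\langle x,w\rangle^2\big).$$

The expression in Eq. (11) exceeds this bound by $(R_0\pm D\lambda\langle x,w\rangle)^2$, so A4 holds again.

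Each $y_i$ is supported on $H_i$, so the two instances have identical uploads at every $w$. For any output $\hat w$, the average of the two gaps is $\frac12(\|\hat w\|^2+r_*^2)\ge r_*^2/2$. Taking expectations proves the lower bound.

**Lower bound for $\lambda\ge1$.** We construct symmetric $S_i$ with

$$\sum_ip_iS_i=I,\qquad S_ix=y_i/\theta,\qquad \|S_i\|\le D. \tag{12}$$

If $\theta^2\le1/8$, take $S_i=B_i/\theta$. Its norm is at most $\max\{1/\theta,4\}\le D$.

Otherwise put $v_i=y_i/\theta-x$, and take

$$S_i=I+v_ix^{\mathsf T}+xv_i^{\mathsf T}-\langle v_i,x\rangle I .$$

Here $\sum_ip_iv_i=0$ and $\|v_i\|^2\le\theta^{-2}+1<9$. The eigenvalues of $S_i-I$ lie in $\{\pm\|v_i\|,-\langle v_i,x\rangle\}$. So $\|S_i\|\le4\le D$, and Eq. (12) holds.

For any $c>0$, let $F_i^\pm(w)=\frac12(w\pm cx)^{\mathsf T}S_i(w\pm cx)$. Both instances are admissible by Eq. (12). Their uploads agree because $S_ix$ is supported on $H_i$. The average gap of any output is at least $c^2/2$, and $c$ is arbitrary. ∎

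*Proof of Theorem 2(b).* We hide the instance in a random subspace, a standard device for randomized lower bounds [11]. It suffices to treat small $\varepsilon$.

Draw $\zeta$ uniformly from the unit sphere of $\mathbb R^d$, and let $Vv=v\otimes\zeta$. This is an isometry from $\mathbb R^M$ into $\mathbb R^{Md}$. Put

$$a=rVx,\qquad b_i=\frac r\theta Vy_i,\qquad z(w)=\frac{\|V^{\mathsf T}w\|}{\sqrt{1+\|w\|^2}} .$$

With $\chi$ from Eq. (6), define

$$F(w)=\tfrac12\|w+a\|^2,\qquad F_i(w)=F(w)+\chi(z(w))\,\langle b_i-a,w\rangle .$$

These functions are smooth, since $\chi$ is constant near $0$. Eq. (5) gives $\sum_ip_iF_i=F$.

Where $z\ge\varepsilon$, we have $\nabla F_i=\nabla F$ and A4 holds. Where $z<\varepsilon$, we use $\|\nabla\log z\|\le2/\|V^{\mathsf T}w\|$, valid when $V^{\mathsf T}w\neq0$, and $|\langle b_i-a,w\rangle|\le(2r/\theta)\|V^{\mathsf T}w\|$. They give

$$\nabla F_i=w+\chi b_i+(1-\chi)a+e,\qquad \|e\|\le4\varepsilon r/\theta .$$

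Both $a$ and $b_i$ lie in the range of $V$ and have norm at most $r/\theta$. Their inner products with $w$ are therefore at most $\varepsilon(r/\theta)(1+\|w\|)$ in absolute value. Hence, with $C$ depending only on $r,\theta,\delta_2$,

$$\delta_1+\delta_2\|\nabla F\|^2-\|\nabla F_i\|^2\ge R(r)^2-\frac{r^2}{\theta^2}+(\delta_2-1)\|w\|^2-C\varepsilon(1+\|w\|).$$

Because $R(r)>r/\theta$ and $\delta_2>1$, this is nonnegative for small $\varepsilon$, uniformly in $w$ and $d$. So the instance is admissible.

Where $z<z_0$, we have $\nabla F_i=w+b_i$. The upload is then $u_i^{(d)}\odot w$, which does not depend on $\zeta$. Fix the server's randomness and run it on these replies. This produces $t$ queries and one output, all independent of $\zeta$.

For a fixed unit vector $v\in\mathbb R^d$, the spherical cap bound [12] states that $\Pr(|\langle v,\zeta\rangle|>z_0)\le2e^{-dz_0^2/2}$. Apply it to the $M$ blocks of each of the $t+1$ points. With probability at least $1-2M(t+1)e^{-dz_0^2/2}$, all these points satisfy $\|V^{\mathsf T}w\|\le z_0\|w\|$. On this event the true run coincides with the simulated one, and

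$$\|\hat w+a\|^2\ge\|\hat w\|^2-2rz_0\|\hat w\|+r^2\ge(1-\varepsilon^2)r^2 .$$

Averaging over the server's randomness and then fixing a suitable $\zeta$ gives the claim with $c=z_0^2/2$. ∎

**Remark 3:** Part (a) needs some restriction on the parameters. Let $M=1$, $\kappa=\delta_2=1$ and $\delta_1>0$, and let some but not all clients upload. The deviations $e_i=F_i'-F'$ have weighted mean zero and satisfy $2e_iF'\le\delta_1$, so they vanish as $w\to\infty$. An uploading client thus reveals $w^*=\lim_{w\to\infty}(w-F_i'(w)/\mu)$, and $\mathcal M(u)=0<\Delta_*$.

### 3.3 Convex Local Losses

A1–A4 allow nonconvex local losses, and the instances above use this freedom. Let $\mathcal M_{\rm cvx}(u)$ be the minimax error when every $F_i$ is also convex. Define

$$h(z)=\begin{cases}\kappa z,&z\le\kappa^{-2},\\2\sqrt z-1/\kappa,&z>\kappa^{-2},\end{cases}\qquad \vartheta=\max_\pi\sum_ip_i\,h(\pi(H_i)).$$

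The function $h$ is concave and $C^1$, and $h(s^2)=\max_{0\le\tau\le1}(2\tau s-\tau^2/\kappa)$.

**Theorem 3:** Assume A1–A4 and that every $F_i$ is convex.

(a) If $\vartheta\sqrt{\delta_2}<1$, put $\alpha=(\vartheta\sqrt{\delta_2})^{1/2}$. Then Eq. (1) satisfies

$$\Delta_t\le\Big(1-\frac{1-\alpha}\kappa\Big)^t\Delta_0+\frac{\theta^2\delta_1}{2\mu(1-\alpha)^2},$$

and

$$\frac{1-1/\delta_2}{1+\theta^2}\cdot\frac{\theta^2\delta_1}{2\mu}\le\mathcal M_{\rm cvx}(u)\le\frac1{(1-\alpha)^2}\cdot\frac{\theta^2\delta_1}{2\mu}.$$

(b) If $\vartheta\sqrt{\delta_2}\ge5$, then $\mathcal M_{\rm cvx}(u)=\infty$.

For a regular mask with $q\le\kappa^{-2}$, we have $\vartheta=\kappa q$. Convexity then raises the threshold on $\delta_2$ from $1/q$ to order $1/(\kappa q)^2$.

*Proof.* **Upper bounds.** Fix $w$, and write $g_i=\nabla F_i(w)$ and $g=\nabla F(w)$. We claim that

$$\|o\|\le\theta\sqrt{\delta_1}+\alpha\|g\|. \tag{13}$$

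For $g=0$ this is Lemma 1. Otherwise put $\tau_i=(\|g_i\|-\sqrt{\delta_1})_+/(D\|g\|)$, which lies in $[0,1]$ by A4.

By A1 and A4, $\|\nabla F_i(w^*+v)\|\le\sqrt{\delta_1}+DL\|v\|$. Integrating this bound and using convexity gives

$$F_i(w)+\langle g_i,w^*+v-w\rangle\le F_i(w^*+v)\le F_i(w^*)+\sqrt{\delta_1}\|v\|+\tfrac12DL\|v\|^2 .$$

Choose $v$ along $g_i$ with length $\tau_i\|g\|/L$. Then

$$\frac{D\tau_i^2\|g\|^2}{2L}\le F_i(w^*)-F_i(w)-\langle g_i,w^*-w\rangle .$$

By A2, the weighted average of the right sides is at most $\|g\|\|w-w^*\|-\frac\mu2\|w-w^*\|^2\le\|g\|^2/(2\mu)$. Thus $\sum_ip_i\tau_i^2\le\kappa/D$.

Let $a$ be a unit vector with $\langle a,o\rangle=\|o\|$. The variational formula for $h$, at $\tau=\alpha\tau_i$, gives

$$2\alpha\sum_ip_i\tau_i\|P_ia\|\le\vartheta+\frac{\alpha^2}{\kappa}\sum_ip_i\tau_i^2\le2\vartheta .$$

Hence

$$\|o\|\le\sum_ip_i\big(\sqrt{\delta_1}+D\tau_i\|g\|\big)\|P_ia\|\le\theta\sqrt{\delta_1}+\frac{D\vartheta}{\alpha}\|g\|,$$

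which is Eq. (13).

It follows that $\|o\|^2\le\alpha\|g\|^2+\theta^2\delta_1/(1-\alpha)$, and Eq. (7) gives the stated rate. Eq. (13) also lets the server bound $\Delta_0$, as in Theorem 2. This gives the upper bound on $\mathcal M_{\rm cvx}$.

**Lower bound in (a).** We may assume $\delta_2>1$. With $x,y_i$ from Eq. (5), take

$$F_i^\pm(w)=\tfrac12\|w\|^2\pm c\langle y_i,w\rangle,\qquad c^2=\frac{\delta_1(1-1/\delta_2)}{1+\theta^2}.$$

The deviation $e=\nabla F_i^\pm-\nabla F^\pm=\pm c(y_i-\theta x)$ satisfies $\|e\|^2\le c^2(1+\theta^2)$. A4 follows from $\|g+e\|^2\le\delta_2\|g\|^2+\|e\|^2/(1-1/\delta_2)$. The uploads agree, and the average gap is at least $\theta^2c^2/2$.

**Part (b).** Apply Lemma 2 with $\varphi=h$, and use the resulting $x,s_i,y_i,k_i,\ell$. Then $k_i\le\kappa$ and $k_is_i\le1$. Moreover,

$$\ell=\sum_ip_i\min\{\kappa s_i^2,s_i\}\in[\vartheta/2,\,1].$$

Put $G_i=(k_i/\ell)y_iy_i^{\mathsf T}$ and $G=\sum_ip_iG_i$. We have $G_ix=k_iP_ix/\ell$ and $y_iy_i^{\mathsf T}\preceq P_i$. Lemma 2 thus gives $Gx=x$ and $0\preceq G\preceq I$. Define

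$$S=xx^{\mathsf T}+\kappa(I-xx^{\mathsf T}),\qquad S_i=G_i+S-G .$$

Then $S_i\succeq0$ and $\sum_ip_iS_i=S$. Also $S_ix=G_ix$ is supported on $H_i$.

The matrices $G$ and $S$ commute, so $\|I-GS^{-1}\|\le1$. Since $\|S^{-1}y_i\|^2\le s_i^2+\kappa^{-2}$, we also have $\|G_iS^{-1}\|\le\sqrt2/\ell$. Therefore

$$\|S_iS^{-1}\|\le\frac{1+\sqrt2}\ell<\frac5\vartheta\le D .$$

Take $F_i^\pm(w)=\frac12(w\pm cx)^{\mathsf T}S_i(w\pm cx)$. These losses are convex, and $\nabla F_i^\pm=S_iS^{-1}\nabla F^\pm$, so both instances are admissible. Their uploads agree. The average gap is at least $c^2/2$, with $c$ arbitrary. ∎

## 4 Optimization of Training Loss

By Theorem 1, minimizing the worst-case limiting loss of Eq. (1) amounts to minimizing $\theta$. This replaces the objective of Ref. [2], which is proportional to $\bar n$.

The compression, leakage and delay constraints in Ref. [2] depend on a mask only through its number of uploaded entries. Given $b_i$ RBs, they require client $i$ to hide at least some number $n_i(b_i)$ of coordinates. We exclude values of $b_i$ for which no mask is feasible. Enlarging a hidden set cannot decrease $\theta$, so with $Q$ RBs the problem is

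$$\min_{u,b}\ \theta(u)\qquad\text{s.t.}\quad|H_i|=n_i(b_i),\quad b_i\ge1,\quad\sum_ib_i\le Q. \tag{14}$$

Write $\|p\|=(\sum_ip_i^2)^{1/2}$. Our procedure has two steps, the second modeled on list scheduling [13].

1) Choose $b$ to minimize $\bar\theta(b)=\sum_ip_i\sqrt{n_i(b_i)/M}$. The objective is separable, so dynamic programming over the clients and the RBs used takes $O(NQ^2)$ operations.

2) Put $a_i=\max\{\sqrt{n_i/M},\,p_i/\|p\|\}$, and start every coordinate with load zero. Each client in turn hides the $n_i$ least loaded coordinates and adds $p_i/a_i$ to their loads.

**Theorem 4:** Suppose Eq. (14) is feasible, with optimal value $\theta_{\rm opt}$. The procedure returns $b$ and $u$ with

$$\bar\theta(b)\le\theta_{\rm opt}\le\theta(u)\le\bar\theta(b)+\|p\| .$$

Solving Eq. (14) exactly is NP-hard, even for $M=2$ and fixed RBs.

For equal amounts of data, $\|p\|=N^{-1/2}$.

*Proof.* The uniform $\pi$ in Eq. (2) shows that any feasible pair $(u',b')$ has $\theta(u')\ge\bar\theta(b')\ge\bar\theta(b)$.

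For any positive numbers $a_i$, the inequality $\sqrt z\le(a_i+z/a_i)/2$ gives

$$\theta(u)\le\frac12\Big(\sum_ip_ia_i+\max_m\sum_{i:\,m\in H_i}\frac{p_i}{a_i}\Big). \tag{15}$$

With our choice of $a_i$, the first sum is at most $\bar\theta(b)+\|p\|$. The second term is the largest load.

Each increment $p_i/a_i$ is at most $\|p\|$. When one coordinate receives an increment and another does not, the first was no more loaded than the second. By induction, any two loads differ by at most $\|p\|$. The mean load is $\sum_ip_in_i/(a_iM)\le\bar\theta(b)$. So the largest load is at most $\bar\theta(b)+\|p\|$, and Eq. (15) gives the upper bound.

For hardness, let $M=2$ and $n_i=1$ for all $i$. Then $\theta^2=q_1^2+q_2^2$ with $q_1+q_2=1$. This equals $1/2$ exactly when the masks split the integers $K_i$ into two groups of equal sum. Deciding whether such a split exists is the NP-complete PARTITION problem [14]. ∎

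## 5 Numerical Example and Analysis

We evaluate the bounds for the parameters in Table 1 of Ref. [2], imposing only the compression ratios. Thus $M=9$, $(K_i)=(10,20,15,25,10)$ and $(n_i)=(6,3,5,3,4)$. Every mask with these counts has $\bar n=3.875$. The condition of Ref. [2] reads $15.5\,\delta_2<1$ and cannot hold.

**Table 1. Two masks with the same value of $\bar n$**

| Mask | $H_1$ | $H_2$ | $H_3$ | $H_4$ | $H_5$ | $\theta$ |
|---|---|---|---|---|---|---|
| Nested | 1–6 | 1–3 | 1–5 | 1–3 | 1–4 | $1$ |
| Balanced | 1–3, 7–9 | 4–6 | 4, 5, 7–9 | 1–3 | 6–9 | $<0.673$ |

Under the nested mask, nobody uploads coordinate 1, and no value of $\delta_2$ guarantees convergence.

For the balanced mask, use Eq. (15) with $a_i=\sqrt{n_i/9}$. The first sum is $\bar\theta\approx0.6499$ and the largest load is about $0.6944$, which gives the entry in the table. Theorem 1 then guarantees linear convergence to within the floor for every $\delta_2\le2.2$. At $\delta_2=1.5$, the floor is below $0.71\,\delta_1/\mu$.

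Every mask with these counts has $\theta>0.649$. So when $\delta_2\ge2.38$ and $\delta_1>0$, no choice of mask gives Eq. (1) a finite worst-case limiting error.

## 6 Conclusions

Under A1–A4, the constant $\theta$ gives the exact worst-case limiting error of FL with fixed gradient masks, and the exact threshold when $\delta_1>0$. For $\delta_2\ge16$, no server can improve either. The constant depends on how the hidden sets overlap, and it can be minimized efficiently up to an additive $\|p\|$.

Three questions remain open. We have not determined $\mathcal M(u)$ for $1<\delta_2<16$, where Theorem 2 treats wide blocks and finitely many rounds. The exact value of $W_t$ is unknown for irregular masks when $t\ge2$ and $\delta_1>0$. For convex local losses, a factor of five separates our two conditions on $\vartheta\sqrt{\delta_2}$.
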